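# Valued constraint problems with value gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimization of a weighted sum $G$ of cost functions from a fixed finite language over a finite domain, when a second function $F$, a sum of terms of bounded arity, must avoid $m$ given values. The case $F=G$ is the problem with objective value gaps. We classify all finite-valued languages, and all languages with hard constraints that contain, for each label, a finite unary function minimized only at that label. If the language admits an idempotent cyclic fractional operation, then the problem is solvable in polynomial time for every fixed $m$. Otherwise it is NP-hard for a single gap of constant size. The exponent of the running time is linear in $m$, which is necessary under the Exponential Time Hypothesis. For the tractable finite-valued languages, the same algorithm handles a congruence modulo any fixed prime power, a result known for submodular functions.

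**Keywords:** forbidden values, valued constraint satisfaction, congruency constraints, computational complexity.

## 1 Introduction

Dolgui, Kovalyov and Quilliot [6] introduced the knapsack problem in which the resource consumption $G(x)$ is bounded and the profit $F(x)$ must stay outside given intervals, called *gaps*. They showed that large gaps make it NP-hard even to find a feasible solution, and they discussed gaps in other combinatorial problems. Their work leads to a general question: which polynomially solvable problems remain so when a bounded number of values is forbidden? We study this question for valued constraint problems, a class that includes minimum cut, metric labeling and minimum cost homomorphism problems.

Let $D$ be a finite set of *labels*. A *language* $\Gamma$ is a finite set of functions $f:D^k\to\mathbb Q\cup\{\infty\}$ of various arities $k$. Both $D$ and $\Gamma$ are fixed. A function on $D^n$ with values in a commutative ring has *degree at most* $d$ if it is a sum of functions that each depend on at most $d$ variables. The degree of a product is at most the sum of the degrees.

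**Problem $\Gamma$-Gaps:**
$$\min\ G(x)=\sum_{i} w_i f_i(x_{S_i}),\quad\text{subject to}\quad F(x)\notin\Phi,\quad x\in D^n .$$

Here $f_i\in\Gamma$, $x_{S_i}$ is a tuple of variables, and $w_i$ is a positive integer. The function $F$ is an explicitly given sum of arbitrary integer-valued functions of at most $r$ variables each. The set $\Phi\subset\mathbb Z$ is the union of the gaps, and $m=|\Phi|$ is their *measure*. All numbers are encoded in binary. Points with $G(x)=\infty$ are infeasible. The problem without the condition on $F$ is denoted by VCSP$(\Gamma)$.

The problem arises in two ways. First, it decides whether the conditions $G(x)\le B$ and $F(x)\notin\Phi$ can be met together, which for linear functions is the feasibility question of [6]. Second, if $F$ is a positive multiple of $G$, it is minimization with objective value gaps.

A language is *finite-valued* if its functions never take the value $\infty$. It *has soft constants* if, for every $a\in D$, it contains a function $u_a:D\to\mathbb Q$ whose only minimizer is $a$. The second class allows hard constraints. It includes the conservative languages, which are those containing all $\{0,1\}$-valued unary functions. We determine the complexity of $\Gamma$-Gaps with bounded $r$ and $m$ for every language in these two classes.

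Without gaps, the complexity was determined by Thapper and Živný [20] for finite-valued languages, and in general in [3, 14, 16, 21]. The closest results with a global side condition concern submodular set functions. Grötschel, Lovász and Schrijver [12] and Goemans and Ramakrishnan [11] minimize them over families that include the sets avoiding one residue. Nägele, Sudakov and Zenklusen [19] minimize them under a congruence modulo a prime power, and Mizutani [18] finds their $k$-th smallest value for fixed $k$. Our algorithm follows the scheme of [11, 19]: fix a few variables in all possible ways, and solve the remaining problem without the side condition. The use of low-degree polynomials to analyze this scheme appears in [19] and in Brakensiek, Gopi and Guruswami [2]. These analyses rest on unions and intersections of solutions. A general tractable language offers only a probability distribution on operations, which controls the cost on average, so a different proof is needed.

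If $G$ takes only the values $0$ and $\infty$, our problem becomes a case of the ideal membership problem of Mastrolilli [17] and Bulatov and Rafiey [4]. A dichotomy for that problem was recently given in [22]. It involves no objective function, and it neither contains nor is contained in our result. Related results for particular problems concern paths [7], matroid bases [13] and matchings [9].

Section 2 states the classification and proves the lower bounds. Section 3 proves the algorithmic part. Section 4 treats congruences and states what remains open.

## 2 Computational complexity

Operations $g:D^q\to D$ are applied to vectors componentwise. A *fractional operation* $\omega$ of arity $q\ge2$ is a probability distribution on such operations. A function $f$ *admits* $\omega$ if
$$\sum_{g\in\operatorname{supp}\omega}\omega(g)\,f\big(g(x^1,\dots,x^q)\big)\le\frac1q\sum_{j=1}^q f(x^j)\qquad\text{for all }x^1,\dots,x^q. \tag{1}$$
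A language admits $\omega$ if all its functions do, and then so does every objective $G$. An operation is *idempotent* if $g(a,\dots,a)=a$. It is *cyclic* if $g(a_1,\dots,a_q)=g(a_2,\dots,a_q,a_1)$. A fractional operation has either property if all operations in its support do.

Let $\Gamma_c$ be $\Gamma$ together with the functions that fix a variable, that is, equal $0$ at one label and $\infty$ elsewhere. The language $\Gamma_c$ admits $\omega$ exactly when $\Gamma$ admits $\omega$ and $\omega$ is idempotent. We use three known facts.

**Fact 1** ([16], based on [1]; see also [14]). If $\Gamma_c$ admits no cyclic fractional operation, then VCSP$(\Gamma_c)$ is NP-hard. If it admits one, then it admits one of every prime arity $q>|D|$.

**Fact 2** ([14] with [3, 21]). If $\Gamma_c$ admits a cyclic fractional operation, then VCSP$(\Gamma_c)$ is solvable in polynomial time.

The algorithm of Fact 2 removes infeasible labels and solves a linear program, so binary weights are allowed. A minimizer is recovered by fixing the variables one at a time.

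**Fact 3** ([15]; see also [14]). A finite-valued language that admits a cyclic fractional operation admits symmetric, and hence cyclic, fractional operations of all arities.

Our main result is the following.

**Theorem 1** *Let $\Gamma$ be finite-valued or have soft constants.*

*(a) If $\Gamma$ admits an idempotent cyclic fractional operation, then $\Gamma$-Gaps is solvable in time $(n|D|+1)^{\kappa rm}$ times a polynomial in the input length, where $\kappa$ depends only on $|D|$.*

*(b) Otherwise $\Gamma$-Gaps is NP-hard, even if $r=1$ and the only gap is $\{0,\dots,|D|-1\}$.*

Thus, for these languages and unless P = NP, gaps of every bounded measure can be handled in polynomial time exactly when fixed variables can.

**Proof of (b).** By Fact 1, VCSP$(\Gamma_c)$ is NP-hard. Take an instance of it. We may assume that no variable is fixed to two different labels. Introduce a variable $y_a$ for each $a\in D$, replace every variable fixed to $a$ by $y_a$, and delete the fixing terms. Let $F$ count the labels $a$ with $y_a=a$. Then $F$ avoids the gap exactly when $y_a=a$ for all $a$. ∎

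Part (a) is proved in Section 3. The dependence of its exponent on $m$ cannot be improved in general.

**Proposition 1** *There is a finite-valued language on $\{0,1\}$ that satisfies the condition in Theorem 1(a) and has the following properties for $r=1$. The problem $\Gamma$-Gaps is NP-hard when $m\le n$. Under the Exponential Time Hypothesis, it is not solvable in time $\psi(m)L^{o(m)}$ for any computable function $\psi$, where $L$ is the input length.*

**Proof.** The functions $x$ and $-xy$ admit the uniform distribution on $\{\min,\max\}$. For a graph with $n$ vertices and edge set $E$, and for $m\le n$, put
$$G(x)=n\sum_j x_j-\sum_{ij\in E}x_ix_j,\qquad F(x)=\sum_jx_j,\qquad \Phi=\{0,\dots,m-1\}.$$
Changing a variable from 1 to 0 decreases $G$, so an optimal solution has exactly $m$ ones. Its value is $nm-\binom m2$ if and only if the graph has a clique of size $m$. The claims follow from the NP-hardness of the clique problem and the lower bound in [5]. ∎

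## 3 Problem with gaps of bounded measure

The condition $F(x)\notin\Phi$ says that
$$P(x)=\prod_{v\in\Phi}\big(F(x)-v\big) \tag{2}$$
is non-zero, and $P$ has degree at most $rm$. We therefore minimize $G$ subject to $P(x)\neq0$, where $P$ is any function of degree at most $d$.

For $A\subseteq\{1,\dots,n\}$, let $x_A$ be the restriction of $x$ to $A$. For a set $\sigma\subseteq D^n$, let $\sigma_A=\{x_A: x\in\sigma\}$. Put $\kappa_0=|D|^{|D|^2}$.

### 3.1 Few variables certify an optimal solution

**Theorem 2** *Let $q$ be a prime and $\omega$ a cyclic fractional operation of arity $q$. Assume that each $a\in D$ is the only minimizer of some function $u_a:D\to\mathbb Q$ that admits $\omega$. Let $G:D^n\to\mathbb Q\cup\{\infty\}$ admit $\omega$, and let $P:D^n\to\mathbb F_q$ have degree at most $d$. Suppose that $x^*$ minimizes $G$ subject to $P(x)\ne0$, and that $G(x^*)<\infty$.*

*Then there is a set $A$ with $|A|\le\kappa_0d$ such that $x^*$ minimizes $G$ subject only to $x_A=x^*_A$.*

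The proof has three ingredients. Lemma 1 shows that, if there is no such $A$, then certain sets of points no worse than $x^*$ satisfy a signed relation that cancels in every small projection. Lemma 2 replaces a set by a linear combination of its points, in a way that commutes with projections. Lemma 3 ensures that these combinations avoid $x^*$ unless the set is $\{x^*\}$.

We first fix notation. Normalize $u_a(a)=0$. Inequality (1) for $u_a$ shows that $\omega$ is idempotent. Put
$$R=\{y:G(y)<\infty\},\qquad N=\{y:G(y)<G(x^*)\},\qquad U(y)=\sum_{i=1}^n u_{x_i^*}(y_i).$$
Then $P$ vanishes on $N$. The function $U$ admits $\omega$, vanishes at $x^*$ and is positive elsewhere.

Call a set of vectors *closed* if all operations in $\operatorname{supp}\omega$ preserve it. Condition (1) makes sense for real functions on any closed set. The set $R$ is closed. We will often use the following consequence of (1): *the zero set of a non-negative function that admits $\omega$ is closed.*

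Let $\mathcal A$ be the set of functions $f:R\to\mathbb R$ that admit $\omega$ and satisfy $f(x^*)=0$. It is a polyhedral cone. Denote its relative interior by $\mathcal A^\circ$. For $x^*\in\sigma\subseteq R$, define
$$\Omega_\sigma=\{f\in\mathcal A^\circ:\ f=0\text{ on }\sigma,\ \ f>0\text{ on }R\setminus\sigma\}.$$
Call $\sigma$ a *cell* if $\Omega_\sigma\neq\emptyset$. In that case $\Omega_\sigma$ is a relatively open convex polyhedron, and we put $\mu(\sigma)=(-1)^{\dim\Omega_\sigma}$. For example, if $\omega$ is uniform on $\{\min,\max\}$ and $R=\{0,1\}^n$, then the cells are the chains through $x^*$.

Every cell is closed. The set $\{x^*\}$ is a cell, because adding a large multiple of $U$ to a function in $\mathcal A^\circ$ gives a function in $\Omega_{\{x^*\}}$. If $f\in\Omega_\sigma$, then $f-\varepsilon U\in\mathcal A$ for small $\varepsilon>0$. Restricting this function to $\sigma$ shows that
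$$\text{on every cell, both }U\text{ and }-U\text{ admit }\omega. \tag{3}$$

Let $\Sigma$ be the family of cells contained in $N\cup\{x^*\}$.

**Lemma 1** *Suppose that some $y\in N$ has $y_A=x^*_A$. Then, for every $\tau\subseteq D^A$,*
$$\sum_{\sigma\in\Sigma:\ \sigma_A=\tau}\mu(\sigma)=0 .$$

**Proof.** We use the Euler characteristic $\chi$ of sets defined by finitely many linear equations and strict or non-strict linear inequalities [8, Chapter 4]. It is additive over disjoint unions, and it equals $(-1)^k$ on a non-empty relatively open convex polyhedron of dimension $k$. If all lines in some direction meet a set in subsets of characteristic 0, then the set has characteristic 0.

Only the sets $\tau$ in $\mathcal T=\{\sigma_A:\sigma\in\Sigma\}$ need to be considered. Take such a set $\tau=\sigma_A$ and a function $f^0\in\Omega_\sigma$. For $y\in R$, define
$$f^1(y)=\min\{f^0(z):z\in R,\ z_A=y_A\}.$$
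Applying (1) for $f^0$ to points that attain these minima shows that $f^1$ admits $\omega$. Thus $f^1\in\mathcal A$. Moreover, $f^1\geq 0$, and $f^1(y)=0$ exactly when $y_A\in\tau$.

Let $N_\tau=\{y\in N:y_A\in\tau\}$. This set is non-empty, because $x_A^*\in\tau$. For a large constant $K$, the function
$$H=G-G(x^*)+Kf^1$$
belongs to $\mathcal A$, is negative on $N_\tau$, and is non-negative on the rest of $R$. Consider
$$\Omega=\{f\in\mathcal A^\circ:\ f\ge0\text{ on }N_\tau,\ \ f>0\text{ on }R\setminus(N_\tau\cup\{x^*\})\}.$$
This set is the disjoint union of the sets $\Omega_{\sigma'}$ with $\sigma'\in\Sigma$ and $\sigma'_A\subseteq\tau$.

Let $f\in\Omega$ and consider the line $f+sH$, $s\in\mathbb R$. For $s\ge0$, the function $f+sH$ stays in $\mathcal A^\circ$ and stays positive outside $N_\tau\cup\{x^*\}$. Hence the line has a last point in $\Omega$, at $s=\min_{y\in N_\tau}f(y)/|H(y)|$.

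The line has no first point in $\Omega$. Indeed, subtracting a small positive multiple of $H$ from any point of $\Omega$ increases its values on $N_\tau$, and the other conditions are open in the linear span of $\mathcal A$.

Since $\Omega$ is convex, each line in direction $H$ meets it in the empty set or in an interval $(s_0,s_1]$ with $-\infty\le s_0<s_1<\infty$. Both have characteristic 0. Therefore
$$\sum_{\sigma'\in\Sigma:\ \sigma'_A\subseteq\tau}\mu(\sigma')=\chi(\Omega)=0\qquad\text{for all }\tau\in\mathcal T.$$
The lemma follows by induction on $|\tau|$. ∎

A *cyclic algebra* is a finite non-empty set $B$ with a cyclic operation $c:B^q\to B$, not necessarily idempotent. A non-empty subset $I$ is *absorbing* if $c(b_1,\dots,b_q)\in I$ whenever some $b_j\in I$. Let $\mathbb F_q[B]$ be the vector space with basis $B$. Every map between sets extends linearly to these spaces.

**Lemma 2** *One can assign to each cyclic algebra $B$ a vector $\nu_B\in\mathbb F_q[B]$ such that:*

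1. *the coefficients of $\nu_B$ sum to 1;*
2. *$\varphi(\nu_B)=\nu_{B'}$ for every surjective homomorphism $\varphi:B\to B'$;*
3. *the support of $\nu_B$ lies in every absorbing subset of $B$.*

**Proof.** We first obtain properties 1 and 2 for idempotent algebras. Extend $c$ multilinearly to $\mathbb F_q[B]$. For $v=\sum_b v_b b$, expand $c(v,\dots,v)$ as a sum over $B^q$. As in the counting proof of Fermat's little theorem, the non-constant tuples fall into cyclic orbits of $q$ equal terms, which cancel. Hence
$$c(v,\dots,v)=\sum_b v_b^q\,b=v. \tag{4}$$

Call a subspace an *ideal* if it contains $c(v_1,\dots,v_q)$ whenever it contains some $v_j$. Sums and intersections of ideals are ideals. Let $I,J,J'$ be ideals, and let $v=z+z'\in I$ with $z\in J$ and $z'\in J'$. By (4),
$$v=c(z,v,\dots,v)+c(z',v,\dots,v)\in (I\cap J)+(I\cap J').$$
Thus the lattice of ideals is distributive.

The Chinese remainder theorem follows in the classical way: if $I_1,\dots,I_k$ are ideals and $v_i-v_j\in I_i+I_j$ for all $i,j$, then some $v$ satisfies $v-v_i\in I_i$ for all $i$. Indeed, if $v$ satisfies the first $k-1$ conditions, then
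$$v-v_k\in\bigcap_{i<k}(I_i+I_k)=\Big(\bigcap_{i<k}I_i\Big)+I_k,$$
so $v$ can be corrected by an element of $\bigcap_{i<k}I_i$.

We define $\nu_B$ by induction on $|B|$. For $|B|=1$ it is the only element. Let $|B|>1$. For a congruence $\theta$ of $B$, the kernel $I_\theta$ of $\mathbb F_q[B]\to\mathbb F_q[B/\theta]$ is an ideal. It is spanned by the differences $b-b'$ with $(b,b')\in\theta$, so $I_\theta+I_\eta=I_{\theta\vee\eta}$.

Let $\Lambda$ be the set of vectors that map to $\nu_{B/\theta}$ for every congruence $\theta$ other than equality. By induction, $\nu_{B/\theta}$ and $\nu_{B/\eta}$ have the same image in $\mathbb F_q[B/(\theta\vee\eta)]$. The Chinese remainder theorem therefore gives $\Lambda\ne\emptyset$. The set $\Lambda$ is an affine subspace, and its vectors have coefficient sum 1. It is preserved by $c$, because of (4) in each quotient. It is preserved by the automorphisms of $B$, because property 2 holds for isomorphisms between smaller algebras.

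We claim that some vector of $\Lambda$ is fixed by all automorphisms. A Sylow $q$-subgroup $S$ of the automorphism group has a chain $1=S_0\subset\dots\subset S_l=S$ in which each group is normal of index $q$ in the next. If $v\in\Lambda$ is fixed by $S_i$ and $\alpha\in S_{i+1}\setminus S_i$, then
$$c(v,\alpha v,\dots,\alpha^{q-1}v)\in\Lambda$$
is fixed by $S_i$, by normality. It is also fixed by $\alpha$, since $\alpha^qv=v$ and $c$ is cyclic. Hence some $v\in\Lambda$ is fixed by $S$. Average its images over the left cosets of $S$, whose number is invertible in $\mathbb F_q$. This proves the claim.

Choose such a fixed vector for one algebra in each isomorphism class, and transfer it to the others by isomorphisms. The result does not depend on the isomorphisms used. Property 2 holds because every surjective homomorphism is a quotient map followed by an isomorphism.

Now let $B$ be any cyclic algebra. Put $\delta(b)=c(b,\dots,b)$, and choose $k\ge1$ with $\delta^{2k}=\delta^k$. The set $B_1=\delta^k(B)$ with the operation $\delta^{2k-1}\circ c$ is an idempotent cyclic algebra, and it does not depend on the choice of $k$. Any two absorbing subsets intersect, so $B_1$ has a least absorbing subset $B_2$. This subset is a subalgebra of $B_1$.

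A surjective homomorphism $B\to B'$ restricts to a surjective homomorphism $B_1\to B_1'$. The latter maps $B_2$ onto $B_2'$, because images and preimages of absorbing sets are absorbing. If $I$ is absorbing in $B$, then $I\cap B_1$ is absorbing in $B_1$, so $B_2\subseteq I$. Assigning to $B$ the vector constructed above for $B_2$ gives all three properties. ∎

In the next lemma, an element of $(D^n)^M$ is viewed as a matrix with $M$ rows and $n$ columns. The matrix $X^*$ has all rows equal to $x^*$.

**Lemma 3** *There are an integer $M$, $1\le M\le\kappa_0$, and a cyclic operation $c$ of arity $q$ on $(D^n)^M$ such that:*

1. *column $i$ of the result depends only on column $i$ of the arguments;*
2. *for every cell $\sigma$, the operation preserves $\sigma^M$;*
3. *for every cell $\sigma\ne\{x^*\}$, the set $\sigma^M\setminus\{X^*\}$ is absorbing in $\sigma^M$.*

**Proof.** Let $\mathcal C$ consist of all compositions of projections and operations from $\operatorname{supp}\omega$. These operations are idempotent and preserve closed sets. Let $\mathcal H$ be the set of binary operations in $\mathcal C$. It is a closed subset of $D^{D\times D}$, so $|\mathcal H|\le\kappa_0$. Denote by $o$ the projection $o(a,b)=a$.

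Call $h\in\mathcal H$ *good* if some ternary $t\in\mathcal C$ satisfies
$$t(a,a,z)=t(a,z,a)=t(a,z,z)=z\qquad\text{for all }a\in D,\ z\in h(a,D).$$
Let $\mathcal E$ be the set of good operations $e$ with $e(a,e(a,b))=e(a,b)$ for all $a,b$. It contains $o$. Put $M=|\mathcal E|$ and index the rows by $\mathcal E$.

*Claim 1. If $\sigma$ is a cell and $y\in\sigma\setminus\{x^*\}$, then there is a good $h$ such that $h(x^*,y)\ne x^*$ and $\{o,h\}$ is closed.*

Define $\ell(h)=U(h(x^*,y))\ge0$ on $\mathcal H$. By (3), both $\ell$ and $-\ell$ admit $\omega$. We have $\ell(o)=0$, and $\ell$ is positive at the second projection. For each $h\in\mathcal H$, the function
$$V_h(h')=\sum_{a,b\in D}u_{h(a,b)}\big(h'(a,b)\big)$$
admits $\omega$, vanishes at $h$ and is positive elsewhere.

Let $\lambda$ be the minimum of $V_o(h)/\ell(h)$ over all $h$ with $\ell(h)>0$. Then $V_o-\lambda\ell$ is non-negative and admits $\omega$, so its zero set $Z$ is closed. The set $Z$ contains $o$ and at least one other element, and $\ell>0$ on $Z\setminus\{o\}$. Choose $h\in Z\setminus\{o\}$ with the least value of $\ell$. The function
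$$V_h-V_h(o)+\frac{V_h(o)}{\ell(h)}\,\ell$$
admits $\omega$, vanishes at $o$ and $h$, and is positive on the rest of $Z$. Hence $\{o,h\}$ is closed. Also $h(x^*,y)\neq x^*$, since $\ell(h)>0$.

It remains to show that $h$ is good. Write $0$ for $o$ and $1$ for $h$. Each $g\in\operatorname{supp}\omega$ induces the Boolean operation $s_g(z,z')=g(z,z',0,\dots,0)$, with $s_g(0,0)=0$ and $s_g(1,0)=s_g(0,1)$. Since $\ell$ satisfies (1) with equality, the mean of $s_g(1,0)$ is $1/q$ and the mean of $s_g(1,1)$ is $2/q$. So some $s_g$ is OR or XOR, and some $s_g$ is OR or AND. As $z\vee z'=z\oplus z'\oplus(z\wedge z')$, in all cases OR is a composition of the operations $s_g$. Treating the constant $0$ in this composition as a first argument gives the required operation $t$. This proves Claim 1.

*Claim 2. If $\sigma$ is a cell and $y\in\sigma\setminus\{x^*\}$, then $e(x^*,h(x^*,y))\ne x^*$ for some $h\in\mathcal H$ and $e\in\mathcal E$.*

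Take $h$ from Claim 1 and put $y'=h(x^*,y)$. The set $\{x^*,y'\}$ is closed, because $\{o,h\}$ is. Claim 1 for $y'$ gives a good $h'$ with $h'(x^*,y')\ne x^*$, and therefore $h'(x^*,y')=y'$. Let $e(a,\cdot)$ be the $|D|!$-th iterate of $h'(a,\cdot)$. This iterate fixes every point of its image, and $e(a,D)\subseteq h'(a,D)$. Hence $e\in\mathcal E$, and $e(x^*,y')=y'$. This proves Claim 2.

*Claim 3. For every $e\in\mathcal E$ and $k\ge1$, there is $J_e\in\mathcal C$ of arity $k+1$ such that $J_e(a,z_1,\dots,z_k)=a$ implies $e(a,z_j)=a$ for all $j$.*

Let $t$ show that $e$ is good. Put $D_a=e(a,D)$, and note that $a\in D_a$. For $b\in D_a$, consider the map $T_b(z)=e(a,t(a,z,b))$ on $D_a$, and define $z*b=T_b^{|D|!}(z)$. Since $T_a$ is the identity, $z*a=z$.

Suppose that $b\ne a$. From $T_b(a)=T_b(b)=b$ we get $a*b=b$. The map $z\mapsto z*b$ fixes every point of its image but does not fix $a$. Hence $z*b\neq a$ for all $z\in D_a$.

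Thus $z*b=a$ only if $z=b=a$. Take $J_e=e(a,z_1)*\dots*e(a,z_k)$, evaluated from the left. This proves Claim 3.

For matrices $X^1,\dots,X^q$, form the list of vectors
$$h\big(x^*,\,g(X^1_{e'},\dots,X^q_{e'})\big),\qquad h\in\mathcal H,\quad g\in\operatorname{supp}\omega,\quad e'\in\mathcal E,$$
in a fixed order of the triples $(h,g,e')$. Define row $e$ of $c(X^1,\dots,X^q)$ by applying $J_e$ to $x^*$ followed by this list. The operation $c$ is cyclic because every $g$ is. Properties 1 and 2 hold because cells are closed and contain $x^*$.

For property 3, let the arguments lie in $\sigma^M$, and suppose that some row $X^j_{e'}$ differs from $x^*$. By (3), the mean of $U(g(X^1_{e'},\dots,X^q_{e'}))$ is positive. Hence $y=g(X^1_{e'},\dots,X^q_{e'})\ne x^*$ for some $g\in\operatorname{supp}\omega$. Choose $h$ and $e$ for this $y$ by Claim 2. By Claim 3, row $e$ of the result differs from $x^*$. ∎

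**Proof of Theorem 2.** Suppose that, for every $A$ with $|A|\le\kappa_0d$, some $y\in N$ has $y_A=x^*_A$. Take $M$ and $c$ from Lemma 3, and let $Q(X)$ be the product of the values of $P$ on the $M$ rows of $X$. Expanding the product gives
$$Q=\sum_{|A|\le Md}Q_A,$$
where $Q_A$ depends only on the columns in $A$. Extend $Q$ and $Q_A$ linearly to formal combinations of matrices. For each cell $\sigma$, Lemma 2 gives a vector $\nu_{\sigma^M}$ for the cyclic algebra $(\sigma^M,c)$. We evaluate
$$W=\sum_{\sigma\in\Sigma}\mu(\sigma)\,Q(\nu_{\sigma^M})\in\mathbb F_q$$
in two ways.

Let $\sigma\in\Sigma$ differ from $\{x^*\}$. By property 3 of Lemmas 2 and 3, the support of $\nu_{\sigma^M}$ does not contain $X^*$. Every matrix in this support therefore has a row in $N$, so $Q$ vanishes on it. Only the cell $\{x^*\}$ contributes, and $W=\pm P(x^*)^M\ne0$.

On the other hand, $c$ acts on each column separately. Restriction to the columns in $A$ is thus a surjective homomorphism $\sigma^M\to(\sigma_A)^M$, and the target algebra depends only on $A$ and $\sigma_A$. Property 2 of Lemma 2, followed by Lemma 1, gives
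$$W=\sum_{|A|\le Md}\ \sum_{\tau\in\{\sigma_A:\sigma\in\Sigma\}}Q_A(\nu_{\tau^M})\sum_{\sigma\in\Sigma:\ \sigma_A=\tau}\mu(\sigma)=0.$$
This is a contradiction. ∎

### 3.2 Reduction to a series of problems without gaps

Let $\Gamma$ have soft constants and admit a cyclic fractional operation. As noted above, that operation is idempotent. After positive scaling and shifting, we may assume that the finite values of $G$ are integers, that $u_a(a)=0$, and that all $u_a$ take values in $\{0,\dots,K-1\}$ for a constant $K\ge2$.

**Algorithm List$(d)$**

**Step 1** (Breaking ties) Number the pairs $(i,a)\in\{1,\dots,n\}\times D$ by $\pi(i,a)=0,\dots,n|D|-1$. Put
$$G'(x)=K^{n|D|}G(x)+\sum_{i,a}K^{\pi(i,a)}u_a(x_i).$$

**Step 2** (Fixing variables) For every assignment of labels to at most $\kappa_0d$ variables, minimize $G'$ over the extensions of this assignment.

**Step 3** (Output) Return the list of minimizers of finite cost found in Step 2.

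Step 2 solves at most $(n|D|+1)^{\kappa_0d}$ instances of VCSP$(\Gamma_c)$. Each takes polynomial time by Fact 2. The algorithm does not use $P$.

**Statement 1** *Let $P$ have degree at most $d$ and be non-zero at some point of finite cost. Let its values lie in $\mathbb Z$, or in $\mathbb F_q$ for a prime $q$ such that $\Gamma$ admits a cyclic fractional operation of arity $q$. Then the list contains a minimizer of $G$ subject to $P(x)\ne0$.*

**Proof.** The sum added in Step 1 is an integer in $[0,K^{n|D|})$, and its digits in base $K$ determine $x$. Thus $G'$ is injective on the points of finite cost, and it preserves strict inequalities between values of $G$. The minimizer $x^*$ of $G'$ subject to $P(x)\neq0$ is therefore also optimal for $G$.

If $P$ is integer-valued, choose a prime $q>|D|$ that does not divide $P(x^*)$, and reduce $P$ modulo $q$. The point $x^*$ is still the constrained minimizer, and Fact 1 supplies a cyclic fractional operation of arity $q$.

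In both cases Theorem 2 applies to $G'$. So $x^*$ is a minimizer in one of the problems of Step 2. By injectivity, it is the only one. ∎

### 3.3 Finite-valued languages

Let $\Gamma$ be finite-valued and admit an idempotent cyclic fractional operation $\omega$. Without gaps, one can discard labels that are never needed for optimality and pass to a core of the language [20]. With gaps, such labels may be needed to avoid a forbidden value. We show that only a bounded number of variables need them.

Choose an inclusion-minimal set $C\subseteq D$ on which every function $D\to\mathbb Q$ admitting $\omega$ attains its minimum. By minimality, for each $a\in C$ there is a function $u_a:D\to\mathbb Q$ that admits $\omega$ and whose only minimizer in $C$ is $a$.

Let $x[J\leftarrow b]$ denote $x$ with the coordinates in $J$ changed to $b$. Suppose that a finite-valued function $f$ admits $\omega$ and that $x$ is constant on $J$. By idempotence, the function $b\mapsto f(x[J\leftarrow b])$ admits $\omega$. Therefore
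$$f(x[J\leftarrow b])\le f(x)\quad\text{for some }b\in C. \tag{5}$$

**Lemma 4** *Let $P\not\equiv0$ have degree at most $d$ and take values in a field. Some minimizer of $G$ subject to $P(x)\ne0$ has at most $|D|^2d$ coordinates outside $C$.*

**Proof.** Take a minimizer $x$ with the fewest coordinates outside $C$. Fix $a\notin C$ and put $S=\{i:x_i=a\}$. For $J\subseteq S$, define
$$p(J)=\prod_{b\in C}P(x[J\leftarrow b]).$$
Then $p(\emptyset)\ne0$. If $J\ne\emptyset$, then by (5) one of the points $x[J\leftarrow b]$ is no worse than $x$. It has fewer coordinates outside $C$, so $P$ vanishes there and $p(J)=0$. Hence $\sum_{J\subseteq S}(-1)^{|J|}p(J)\ne0$.

As a function of the indicator vector of $J$, $p$ has degree at most $|C|d$. The alternating sum vanishes for every function that is independent of some coordinate in $S$. Consequently $|S|\le|C|d$. Summing over $a$ proves the lemma. ∎

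Let $\Delta$ consist of the functions $u_a$, $a\in C$, and all functions obtained from members of $\Gamma$ by fixing some, possibly none, of their arguments. Let $\Gamma'$ be the language on $C$ obtained by restricting the functions in $\Delta$. It is finite, it is finite-valued, and it has soft constants.

**Lemma 5** *The language $\Gamma'$ admits cyclic fractional operations of all arities.*

**Proof.** All functions in $\Delta$ admit $\omega$. Give non-negative rational weights $\lambda(f,z)$ to the pairs of a function $f\in\Delta$ and an argument tuple $z$. The function
$$\varphi\mapsto\sum_{f,z}\lambda(f,z)\,f(\varphi(z)),\qquad\varphi\in D^D,$$
is finite-valued and admits $\omega$. Start from the identity map and apply (5) to one coordinate at a time. This gives a map $\varphi:D\to C$ whose value is no larger than that of the identity.

By the minimax theorem, there is a probability distribution $\rho$ on maps $D\to C$ such that $\sum_\varphi\rho(\varphi)f(\varphi(z))\le f(z)$ for all pairs $(f,z)$. Draw $\varphi$ from $\rho$ and, independently, $g$ from $\omega$. The restrictions of $\varphi\circ g$ to $C$ form a cyclic fractional operation admitted by $\Gamma'$. Now apply Fact 3. ∎

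For every assignment of labels from $D$ to at most $|D|^2d$ variables, restrict the other variables to $C$. This gives an instance over $\Gamma'$, and it does not increase the degree of $P$. Run Algorithm List$(d)$ on each of these instances and merge the lists. With $\kappa=\kappa_0+|D|^2$, Lemmas 4 and 5 and Statement 1 give the following.

**Statement 2** *Let $\Gamma$ be finite-valued and admit an idempotent cyclic fractional operation. Given $G$ and $d$, one can compute a list of points in time $(n|D|+1)^{\kappa d}$ times a polynomial in the input length. For every function $P\not\equiv 0$ of degree at most $d$, with values in $\mathbb Z$ or in $\mathbb F_q$ for any prime $q$, the list contains a minimizer of $G$ subject to $P(x)\ne0$.*

**Proof of Theorem 1(a).** Compute the list of Statement 1 or Statement 2 for $d=rm$. Return a point of least cost among those in the list with $F(x)\notin\Phi$. If there is none, report that the instance is infeasible. Correctness follows by applying the statement to the function (2). ∎

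## 4 Conclusions and extensions

For finite-valued languages and for languages with soft constants, gaps of bounded measure lead to the same boundary between polynomial and NP-hard cases as fixed variables do. On the polynomial side, a single list of points, computed from $G$ and the bound $rm$, contains an optimal solution for every feasible choice of $F$ and $\Phi$.

The same list handles congruences.

**Corollary 1** *Let $\Gamma$ admit an idempotent cyclic fractional operation, and let $s$ be a power of a prime $q$. Suppose that $\Gamma$ is finite-valued, or that it has soft constants and $q>|D|$. Then $G$ can be minimized subject to $F(x)\equiv b\pmod s$ in time $(n|D|+1)^{\kappa r(s-1)}$ times a polynomial in the input length.*

**Proof.** We use the standard representation by binomial coefficients, as in [2, 19]. Replace each term of $F-b-1$ by its least non-negative residue modulo $s$, and call the resulting sum $F'$. By Lucas' theorem, $P(x)=\binom{F'(x)}{s-1}$ is non-zero modulo $q$ exactly when $F'(x)\equiv-1\pmod s$, that is, when $F(x)\equiv b\pmod s$. By Vandermonde's identity, $P$ has degree at most $r(s-1)$. Apply Statement 2, or Statement 1 together with Fact 1. ∎

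Corollary 1 carries the theorem of Nägele, Sudakov and Zenklusen [19] over to every finite-valued language on the polynomial side of Theorem 1. Examples are languages of $k$-submodular functions and of submodular functions on an arbitrary finite lattice. For submodular set functions, the exponent in [19] is smaller than ours. We have made no attempt to reduce $\kappa$.

Theorem 2 does not require $G$ to be a sum of terms of bounded arity. It therefore also applies to functions given by a value oracle. For instance, the bisubmodular functions on $\{-1,0,1\}^n$ admit a common binary cyclic fractional operation, and $1+x$, $|x|$ and $1-x$ serve as soft constants. By Fact 3, Theorem 2 applies to them for every prime. Step 2 of the algorithm can be carried out by the method of Fujishige and Iwata [10]. Hence, for fixed $r$, an integer-valued bisubmodular function can be minimized in time polynomial in $n$, $\log\max|G|$ and the length of the side condition, under gaps of bounded measure or under a congruence modulo a fixed prime power.

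Our classification does not cover languages that have hard constraints but no soft constants. The proof needs a function admitting $\omega$ that isolates $x^*$, and systems of linear equations over a finite field show that such a function need not exist. For such systems, fixing a bounded number of variables need not determine a solution, and the pure feasibility problem is settled by other means in [22]. Whether the condition of Theorem 1(a) gives polynomial time for every language and all fixed $r$ and $m$ remains open.
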